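# A Nearly Optimal Approximation Algorithm for the Minimum Power Cover Problem with Monotone Submodular Penalty in Three Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the minimum power cover problem with submodular penalty (SPMPC) in three-dimensional space. A sensor with radius $r$ consumes power $c\cdot r^\alpha$, and the uncovered users incur a normalized monotone submodular penalty given by a value oracle. We show that the best approximation ratio of a randomized polynomial time algorithm is $(\log\alpha)^{1/3+o(1)}$ as $\alpha\to\infty$. For all sufficiently large $\alpha$, we round the standard linear program with expected ratio $O((\log\alpha)^{1/3}(\log\log\alpha)^2)$. We also prove that every algorithm making subexponentially many oracle queries has ratio $\Omega((\log\alpha)^{1/3}/(\log\log\alpha)^{4/3})$. The integrality gap of the linear program is likewise $(\log\alpha)^{1/3+o(1)}$.

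**Keywords:** power cover; submodular penalty; randomized rounding; integrality gap; value oracle

## 1. Introduction

In the minimum power cover problem, we choose a radius $r(s)$ for each sensor $s$ so that the resulting balls contain all users and the total power $\sum_s c\cdot r(s)^\alpha$ is as small as possible. The primal dual method of Charikar and Panigrahy [1] gives ratio $3^\alpha$ in any metric space. Bilò et al. [2] gave a polynomial time approximation scheme (PTAS) for fixed dimension and fixed $\alpha$. For the partial cover version on the plane, Li et al. [3] obtained ratio $3^\alpha$, and Dai et al. [4] reduced it to $O(\alpha)$.

In the SPMPC problem, users may stay uncovered at a submodular penalty. Liu et al. [5] gave a $(3^\alpha+1)$-approximation algorithm, together with a PTAS for linear penalties on the plane. Dai [6] obtained ratio $O(\alpha)$ on the plane. These results raise the question of how the best ratio depends on $\alpha$. On the plane, the dependence can be removed with known tools: threshold rounding, as used by Li et al. [7], leaves a weighted disk cover problem, which has constant integrality gap by the quasi-uniform sampling of Varadarajan [8] and Chan et al. [9].

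This argument fails in space, because a union of unit balls can have quadratic complexity [10]. Clarkson and Varadarajan [11] asked for a sublogarithmic approximation for covering points by given unit balls in $\mathbb R^3$. Recently, Cao et al. [12] realized the set system of Pach and Tardos [13] by balls in $\mathbb R^3$, and so proved a superlinear lower bound for $\varepsilon$-nets. Such constructions do not settle power cover, where a sensor can shrink its ball and serve the users deep inside it at almost no cost. In space, the method of [6] gives ratio $O(\alpha^2)$, and ordinary randomized rounding on a grid gives $O(\log\alpha)$ (see Sections 3 and 4).

We show that the correct order in $\mathbb R^3$ is $(\log\alpha)^{1/3}$, up to powers of $\log\log\alpha$, for normalized monotone penalties in the value oracle model. Theorem 1 gives the algorithm. Theorem 2 gives the lower bound, which needs no complexity assumption. Three is therefore the smallest dimension in which the ratio must grow with $\alpha$. Both results are asymptotic in $\alpha$, and we claim no improvement for small values such as $\alpha=2$.

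Section 2 states the problem and its relaxation. Section 3 reviews the algorithm of [6]. Section 4 presents the new algorithm, and Section 5 proves its geometric lemma. Section 6 proves the lower bound, and Section 7 concludes.

## 2. Preliminary

An instance consists of a set $U\subset\mathbb R^3$ of $n$ users, a set $S\subset\mathbb R^3$ of $m$ sensors, and a function $\pi:2^U\to\mathbb R_+$. We assume that $\pi(\emptyset)=0$, that $\pi$ is nondecreasing, and that
$$\pi(T)+\pi(T')\ge\pi(T\cup T')+\pi(T\cap T')\qquad\text{for all }T,T'\subseteq U.$$
An oracle returns $\pi(T)$ for any queried set $T$. We work with real arithmetic and scale the costs so that $c=1$.

A solution is a set $F$ of balls centered at sensors. Its cost is $\sum_{B\in F}r(B)^\alpha+\pi(R)$, where $R$ is the set of uncovered users. Let $\mathcal B$ be the set of at most $mn$ balls that are centered at a sensor and have a user on the boundary. The standard relaxation is
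$$
\begin{aligned}
\min\quad&\sum_{B\in\mathcal B}r(B)^\alpha x_B+\sum_{T\subseteq U}\pi(T)z_T\\
\text{s.t.}\quad&\sum_{B\ni u}x_B+\sum_{T\ni u}z_T\ge1\quad\forall u\in U,\qquad x,z\ge0.
\end{aligned}\tag{1}
$$
Its optimal value $LP$ is at most the optimal cost $OPT$.

Fix a sufficiently small absolute constant $\varepsilon$ that is a power of $1/2$, and assume that $\alpha$ exceeds a sufficiently large absolute constant $\alpha_0$. Put
$$L=\lceil\log_2\alpha\rceil,\qquad\delta=2^{-L},\qquad\beta=\frac{4\ln\alpha}{\alpha},\qquad G=\lceil L^{1/3}\rceil .$$
The letter $\varphi$ stands for a bound of the form $2^{O(\log^2L)}$, which may change from line to line. We write $a\lesssim b$ if $a$ is at most a constant times $b$, and $a\asymp b$ if $a\lesssim b\lesssim a$.

## 3. Overview of the Algorithm of [6]

The algorithm of [6] raises the dual variables of (1) until each user belongs to a tight disk or a tight penalty set. It then keeps a relaxed independent set of tight disks, in which two disks with a common user have well separated centers, and it enlarges these disks.

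An enlargement by $1+O(1/\alpha)$ changes the power by a constant factor. With this choice, the centers of the kept disks containing a user are seen from that user at pairwise angles $\Omega(1/\alpha)$. Each dual variable is therefore charged $O(\alpha)$ times on the plane. The same count gives $O(\alpha^2)$ in space.

We keep the inexpensive enlargement, but replace the packing argument by sampling. The loss will be governed by the logarithm of the number of ways in which sampling can fail near one ball.

## 4. An Improved Rounding Algorithm

We say that a user $u$ *touches* a point $p$ if $\big|\,\|u-p\|-1\big|\le\varepsilon\delta$. The algorithm rests on the following lemma, which is proved in Section 5.

**Lemma 1.** *Let $P\subset(\varepsilon\delta/4)\mathbb Z^3$ lie within distance $\varepsilon$ of the origin. Let $U_0$ be a set of at most $2^{O(L)}$ users within distance $\varepsilon$ of $(0,0,1)$, each having at most $L^6$ points of $P$ within distance $1+\delta$. In expected time polynomial in $|P|$, $|U_0|$ and $L$, we can construct sets $N_1(p),N_2(p)\subseteq P$ for all $p\in P$, with*
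$$|N_1(p)|\le\varphi,\qquad|N_2(p)|\le2^G\varphi,$$
*such that the following holds. For every $u\in U_0$ and every probability distribution $\mu$ on the points touched by $u$, some $p$ in the support of $\mu$ satisfies*
$$\mu(N_1(p))=\Omega(1/G)\qquad\text{or}\qquad\mu(N_2(p))=\Omega(1).\tag{2}$$

The algorithm has three stages. Its use of sampling followed by forcing comes from quasi-uniform sampling [8,9].

**In the first stage**, we solve (1) and divide the instance into blocks. Let $U'$ consist of the users with $\sum_{B\ni u}x_B\ge1/2$, and let $r_u$ be the distance from $u$ to its nearest sensor. Users with $r_u=0$ are covered for free and ignored.

For each integer $i$, take a grid of cubes of diameter $\delta(1+\delta)^i$. From the users of $U'$ with $(1+\delta)^i\le r_u<(1+\delta)^{i+1}$, choose one *representative* in each occupied cube. A representative $u$ is *cheap* if the balls containing it with radius at least $(1+\beta)r_u$ have total $x$-value at least $1/4$.

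For any other representative $u$, the smaller balls containing it have total value at least $1/4$. Let $\rho$ be the largest integer power of $1+\beta$ not exceeding $r_u$. In a grid of cubes of diameter $\varepsilon\rho/10$, let $Z$ be the cube containing $u$. Choose a cube $Z'$ whose sensors supply value $\Omega(1)$ through these smaller balls, and assign $u$ to the *block* $(\rho,Z,Z')$.

The balls of this block are those of $\mathcal B$ with center in $Z'$ and radius in $[\rho,(1+3\beta)\rho]$. Every ball belongs to $O(1)$ blocks.

**In the second stage**, we process each block. Scale it so that $\rho=1$, and choose coordinates in which its sensors are within $\varepsilon/2$ of the origin and its users are within $\varepsilon/2$ of $(0,0,1)$. Independently for each ball $B$, create a Poisson number of *copies* with mean $C_1Lx_B$, where $C_1$ is a large constant.

A copy with radius $r$ is *close* to $u$ if its center is within distance $r+2\delta$ of $u$. Let $U_0$ consist of the representatives of the block that lie in at least $L$ copies and have at most $L^2$ close copies.

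The *proxies* of a copy with radius $r$ are the points of $(\varepsilon\delta/4)\mathbb Z^3$ within distance $r-1+\delta$ of its center. There are $O(L^3)$ of them. If the copy contains $u\in U_0$, then $u$ is at distance between $1$ and $r$ from its center, so $u$ touches one of its proxies. Choose one such proxy for each $u$ and each copy containing it, and let $P$ be the set of chosen proxies.

A copy with a proxy within distance $1+\delta$ of $u$ is close to $u$. Hence Lemma 1 applies, and each point of $P$ is a proxy of at most $L^2$ copies.

For $u\in U_0$, let $\mu$ be the distribution of the chosen proxy of a uniformly random copy containing $u$. Choose a point $p_u$ and an index $i_u\in\{1,2\}$ for which (2) holds. The *core* of $u$ consists of the copies that contain $u$ and have a proxy in $N_{i_u}(p_u)$.

Let $K=C_2G\log^2L$, where $C_2$ is a large constant. *Select* each copy independently with probability $K/L$. Whenever the core of a user $u\in U_0$ has no selected copy, *force* all copies having $p_u$ as a proxy.

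**In the third stage**, we enlarge the selected and forced copies by $1+2\delta$. For each representative $u$ that is still uncovered, we add a *repair ball* of radius $r_u$ at its nearest sensor. Finally, we enlarge all balls by $1+\delta$.

> **Algorithm 1** Rounding Algorithm
>
> **Input:** An instance of the SPMPC problem in $\mathbb R^3$. **Output:** $(F,R)$.
>
> 1. Solve (1), and form the representatives and blocks.
> 2. In each block, generate copies and compute the cores using Lemma 1.
> 3. Select each copy with probability $K/L$. For each user $u$ whose core is missed, force the copies with proxy $p_u$.
> 4. Enlarge the selected and forced copies by $1+2\delta$, and add the repair balls.
> 5. Enlarge all balls by $1+\delta$. Let $F$ contain the largest ball at each sensor, and let $R$ be the set of uncovered users.

**Lemma 2.** *Algorithm 1 runs in expected time polynomial in $n$, $m$ and $\log\alpha$.*

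**Proof.** The constraints of the dual of (1) can be separated by submodular minimization. The ellipsoid method therefore finds an optimal primal solution with polynomial support [14]. Only nonempty blocks are processed, and the copies and proxies are polynomially many in expectation, with Poisson tails. The claim follows from Lemma 1. $\square$

**Lemma 3.** *The set $F$ covers $U'$, and $\pi(R)\le2\sum_T\pi(T)z_T$.*

**Proof.** Step 4 covers all representatives. A ball containing a representative $u$ has radius at least $r_u$, so Step 5 covers its entire cube. Thus $F$ covers $U'$.

Order $R$, and let $a_u\ge0$ be the marginal penalty of $u$ over its predecessors. Submodularity and monotonicity give $\sum_{u\in T\cap R}a_u\le\pi(T)$ for every $T$. Each $u\in R$ has $\sum_{T\ni u}z_T\ge1/2$, so $\pi(R)=\sum_{u\in R}a_u\le2\sum_T\pi(T)z_T$. $\square$

Write $X=\sum_Br(B)^\alpha x_B$.

**Lemma 4.** *The sum of $r_u^\alpha$ is $O(\alpha^3X)$ over all representatives, and $O(X)$ over the cheap representatives.*

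**Proof.** Put $\rho_i=(1+\delta)^i$. For a ball $B$ of radius $r$ and any $r'\le r$, the representatives in $B$ satisfy
$$\sum_{u\in B,\ r_u\le r'}r_u^\alpha\ \lesssim\sum_{i:\rho_i\le r'}\Big(\frac r{\delta\rho_i}\Big)^3\rho_i^\alpha\ \lesssim\ \alpha^3r^3(r')^{\alpha-3}.$$
The last expression is $\alpha^3r^\alpha$ for $r'=r$, and at most $r^\alpha$ for $r'=r/(1+\beta)$. Multiply each bound by $x_B$ and sum over $B$. $\square$

**Lemma 5.** *Each representative of a block needs a repair ball with probability $O(\alpha^{-3})$. The selected and forced copies of all blocks have expected power $O(KX)$.*

**Proof.** For large $C_1$, a representative lies in fewer than $L$ copies with probability at most $\alpha^{-3}$. If it has more than $L^2$ close copies, then none of them is selected with probability at most $e^{-KL}\le\alpha^{-3}$. In the remaining case it belongs to $U_0$. It is then covered by a selected copy of its core or by a forced copy, since $p_u$ is a proxy of a copy containing $u$.

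Now condition on the copies and the cores, and fix $p$ and $i$. At most $L^2|N_i(p)|$ copies have a proxy in $N_i(p)$. An arrangement of $k$ spheres has $O(k^3)$ faces, so the users with $(p_u,i_u)=(p,i)$ have $O(L^6|N_i(p)|^3)$ distinct cores. By (2), these cores have size $\Omega(L/G)$ if $i=1$, and $\Omega(L)$ if $i=2$. Hence $p$ causes forcing with probability at most
$$\varphi\,e^{-\Omega(K/G)}+2^{3G}\varphi\,e^{-\Omega(K)}\le L^{-5}.$$
A copy has $O(L^3)$ proxies, so it is selected or forced with probability $O(K/L)$. The copies of all blocks have expected power $O(LX)$. $\square$

Keeping every copy would already give ratio $O(\log\alpha)$. Lemma 1 is what allows us to keep only a $K/L$ fraction of them.

**Theorem 1.** *For $\alpha\ge\alpha_0$ and a normalized monotone submodular penalty, Algorithm 1 finds a solution of the SPMPC problem in $\mathbb R^3$, in expected polynomial time, whose expected cost is*
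$$O\big((\log\alpha)^{1/3}(\log\log\alpha)^2\big)\cdot LP.$$

**Proof.** By Lemmas 4 and 5, the repair balls have expected power $O(X)$ and the other balls have expected power $O(KX)$. The enlargements multiply power by at most $e^3$. Lemma 3 bounds the penalty, and Lemma 2 bounds the time. $\square$

## 5. Proof of Lemma 1

In this section, the constants hidden in geometric estimates do not depend on $\varepsilon$. The constants in counts and in bounds on probability mass may depend on $\varepsilon$.

We regard one horizontal coordinate as time. Each point touched by a user will receive a time interval, whose length we call its lifetime. The sets $N_1$ and $N_2$ come from comparing lifetimes with distances.

### 5.1. Bisectors

A *frame* is a coordinate system $(t,y,z)$ obtained by rotating the given one about the vertical axis through a multiple of $\varepsilon/100$ in $[0,2\pi)$. There are $O(1)$ frames. We fix one until Section 5.5 and call $t$ the *time*.

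Let $\bar p=(p_t,p_y)$, and let $|pq|=\|\bar p-\bar q\|$ be the horizontal distance. The upper unit hemisphere about $p$ is the graph of
$$h_p(\xi)=p_z+\sqrt{1-\|\xi-\bar p\|^2},\qquad\xi=(t,y).$$
For $\|\xi\|\le\sqrt\varepsilon$, differentiation gives
$$\nabla(h_q-h_p)(\xi)=\bar q-\bar p+O(\varepsilon|pq|).\tag{3}$$

Let $C_0$ be a large absolute constant. Write $p\prec q$ if $p_y<q_y$, $|p_t-q_t|\le C_0\varepsilon|pq|$, and $h_p=h_q$ somewhere within distance $C_0\varepsilon$ of the origin. Two points are *comparable* if this holds in one of the two orders.

If $p\prec q$, then by (3) the curve $h_p=h_q$ is a graph $y=b_{pq}(t)$ for $|t|\le2\varepsilon$, with $b_{pq},b'_{pq}=O(\varepsilon)$. For $y=O(\varepsilon)$,
$$h_q(t,y)-h_p(t,y)=(1+O(\varepsilon))\,|pq|\,(y-b_{pq}(t)).\tag{4}$$

**Lemma 6.** *Let $p\prec q\prec r$ and $W=b_{qr}-b_{pq}$. Then $W(t)=\omega(t)V(\theta(t))$ for functions with $\omega,\theta'\in[1/2,2]$ and $V''\asymp|pq|+|qr|$.*

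**Proof.** Both curves are projections of circles on the unit sphere about $q$. Two unit spheres whose centers are at distance $a$ meet in a circle of geodesic curvature $a/\sqrt{4-a^2}$. Since the hemispheres meet near the origin, the distances between centers are within a constant factor of the horizontal distances. Our two circles bend in opposite directions, toward $r$ and toward $p$, with curvatures $\asymp|qr|$ and $\asymp|pq|$.

The projection $y=b(t)$ of a curve on this sphere with signed geodesic curvature $\kappa$ satisfies
$$b''=\Phi(t,b,b')+\kappa\Psi(t,b,b').$$
In our range, $\Phi$ has bounded derivatives and $\Psi=1+O(\varepsilon)$. Subtracting the two equations gives
$$W''+a_1(t)W'+a_0(t)W=f(t),$$
where $a_0,a_1$ are bounded and continuous and $f\asymp|pq|+|qr|$.

Let $\omega$ and $\omega_1$ solve the homogeneous equation with initial data $(1,0)$ and $(0,1)$ at $t=0$. Put $\theta=\omega_1/\omega$. Then $\omega$ and $\theta'$ are $1+O(\varepsilon)$, and substitution gives $\omega(\theta')^2V''=f$. $\square$

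Whenever we form such a function $W$ below, $V$ and $\theta$ are the functions given by Lemma 6.

### 5.2. Flags

We first isolate pairs of points by random sampling, following Clarkson and Shor [15]. Draw $L^{14}$ subsets of $P$, called *samples*, keeping each point independently with probability $L^{-6}$. Fix a user and two points that it touches. With probability $\Omega(L^{-12})$, they are the only points of a given sample within distance $1+\delta$ of the user. There are $2^{O(L)}$ such triples, so with high probability each is isolated by some sample. We repeat until this happens.

A pair $\{q,c\}$ is *aligned* if $|qc|\ge\delta$ and $|q_t-c_t|\le\varepsilon|qc|$. Suppose that $u$ touches an aligned pair with $q_y<c_y$. Let $A$ be the power of two with $A\le|qc|<2A$. Choose an isolating sample, and take the two squares containing $\bar q$ and $\bar c$ in the horizontal grid of side $\varepsilon A$.

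The scale $A$, the sample and the two squares form a *system*. Let $Q$ and $Q'$ be the sets of sample points over the two squares. Each point belongs to at most $\varphi$ systems.

By (3), changing the $y$-coordinate of $\bar u$ by $O(\varepsilon\delta/A)$ produces a point $\xi$ with
$$h_q(\xi)=h_c(\xi)\ge h_p(\xi)+\delta/2\qquad\text{for all other }p\in Q\cup Q'.\tag{5}$$
Indeed, at $\bar u$ the other hemispheres are more than $\delta$ below $u$, and the move changes height differences within $Q$ or within $Q'$ by $O(\varepsilon^2\delta)$.

We call $(\xi,q,c)$ a *flag* of $u$ in this system. Its *pin* is $q$, its *tip* is $c$, and its time is $u_t$. We identify a flag with its location when evaluating a function.

Fix a system. All its flags lie in the zero set of $\max_{Q'}h-\max_Qh$. For $q\in Q$ and $c\in Q'$, the function $h_c-h_q$ has $y$-derivative $\asymp A$ and $t$-derivative $O(\varepsilon A)$. Any two flags therefore satisfy $|\Delta y|\lesssim\varepsilon|\Delta t|$. By (3), the increment of any height difference between two flags is
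$$\Delta(h_p-h_{p'})=(p_t-p'_t)\Delta t+O(\varepsilon|pp'|\,|\Delta t|).\tag{6}$$
We take $C_0$ so large that the error is at most half the main term when $|p_t-p'_t|>C_0\varepsilon|pp'|$. Consequently:

> $(*)$ If $h_p-h_{p'}$ has alternating signs at three flags in time order, then $p$ and $p'$ are comparable.

Also, every pin $q$ and every tip $c$ of the system satisfy $q\prec c$, by (5).

For flags $f,f'$ with pins $q,q'$, define
$$M(f,f')=(h_q-h_{q'})(f)+(h_{q'}-h_q)(f').$$
Both terms are nonnegative. If $q\ne q'$, then (5) and (6) give
$$\delta\le M(f,f')\lesssim|qq'|\,|\Delta t|,\quad\text{and hence}\quad|qq'|>\delta,\quad|\Delta t|>\delta.\tag{7}$$

### 5.3. Dividing the Flags into Classes

A *dyadic interval* is a half-open interval of length at least $\delta$ obtained by repeatedly bisecting $[-1,1)$.

**Lemma 7.** *In a system of scale $A$, we can give each flag one of $\varphi$ labels and a dyadic interval containing its time, called its window, so that:*

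*(a) the flags with a given pin use at most $\varphi$ windows;*

*(b) if two flags $f,f'$ with pins $q,q'$ have the same label and the same window $D$, and their times differ by $\Delta\ge0$, then*
$$|qq'|\le A\Delta/|D|\qquad\text{and}\qquad M(f,f')\lesssim\varepsilon^2A^2\Delta^2.$$

**Proof.** *Inner intervals.* Let $f$ have pin $q$, and let $I$ be a dyadic interval containing its time. Let $\operatorname{in}(f,I)$ be the largest dyadic $J\subseteq I$ containing this time such that $q$ has flags in $I$ on both sides of $J$, at distance at least $|J|/\varepsilon$ from $J$. If there is none, use the interval of length $\delta$ containing this time.

For fixed $q$ and $I$, there are $O(L)$ such intervals. This is because each lies within $O(|J|/\varepsilon)$ of the first or last flag of $q$ in $I$. By (7), an interval containing flags with distinct pins is longer than $\delta$. In that case the required flags on both sides exist.

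*Rounds.* We use rounds $\ell=2,1,1/2,\dots,\delta$. In round $\ell$, every pin has $O(L)$ *active* dyadic intervals of length $\ell$. Each contains a flag of that pin, and together they contain exactly its unlabeled flags. Initially only $[-1,1)$ is active.

*Records.* Measure the distance between two intervals by their left endpoints. For an active interval $I$ of $q$, let $n(I,\sigma)$ count the active intervals of $q$ within distance $\sigma$ of $I$. A power of two $\sigma\in[\ell/\varepsilon,1]$ is a *growth scale* if $n(I,8\sigma)\ge2n(I,\sigma)$. There are $O(\log L)$ growth scales.

The *record* of $(q,I)$ lists the growth scales. For each of them, it marks those dyadic intervals of length $\varepsilon\sigma$ within distance $8\sigma$ of $I$ that contain a flag of $q$. With positions written relative to $I$, there are $L^{O(\log L)}\le\varphi$ possible records.

Suppose two active intervals of $q$ have distance $d>4\ell/\varepsilon$. Choose a power of two $\sigma$ with $2\sigma<d\le4\sigma$. Their $\sigma$-neighborhoods are disjoint, so $\sigma$ is a growth scale for the one with the smaller count. Thus:

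> $(**)$ The record of one of the two intervals marks an interval of length at most $\varepsilon d$ that contains the other.

*Batches.* A *batch* consists of the unlabeled flags with the same active interval $I$, the same record, and the same $J=\operatorname{in}(f,I)$. Consider a batch with at least two pins, and put $\tau=|J|/\varepsilon\le\ell$. By $(*)$, any two of its pins are comparable.

Distinct pins $p,r$ are *pinched* in the batch if they have flags in it with $M\le|pr|^2\tau^2$. We call $p$ *thin toward* $r$ if
$$h_p-h_r\asymp|pr|^2d^2$$
at every flag of $p$ in the system whose time has distance $d\ge\ell/\varepsilon$ from $I$. The constants here are the absolute constants obtained in the next proof.

**Claim 1.** *In a batch, all but $O(L)$ of the pins pinched with a given pin $r$ are thin toward $r$.*

Group these pins by their side of $r$ and by the power of two $s$ with $s\le|pr|<2s$. There are $O(L)$ groups. By symmetry, consider two pins in one group with $r\prec p\prec p'$. Put $W=b_{pp'}-b_{rp}$, so that $V''\asymp s$.

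Let $(t',y')$ be the flag of $p'$ in its pinch with $r$. There we have $y'\ge b_{pp'}(t')$ and $h_p-h_r\le h_{p'}-h_r\le4s^2\tau^2$. By (4), $W(t')\lesssim s\tau^2$.

On the other hand, $W\ge0$ at all flags of $p$, and $p$ has flags on both sides of $t'$ at distances between $\tau$ and $\ell$. Let $V_0$ and $V_0'$ be the value and derivative of $V$ at $\theta(t')$. Then
$$0\le V_0+V_0'e+O(se^2)$$
for one positive and one negative $e$ with $\tau/2\le|e|\le2\ell$. It follows that $|V_0'|\lesssim s\ell$, and then that $|V_0|\lesssim s\ell^2$. Hence $W\asymp sd^2$ at distance $d\ge\ell/\varepsilon$ from $I$.

At a flag of $p$ at such a distance, $y-b_{rp}\le W$, so $h_p-h_r\lesssim s^2d^2$. At a flag of $p'$, we have $y-b_{rp}\ge W$, so $h_{p'}-h_r\ge h_p-h_r\gtrsim s^2d^2$. Every pin of the group except the first and last in $y$-order satisfies both bounds. This proves Claim 1.

Call an active interval $I$ of $q$ *bad* if, in some batch with interval $I$, the pin $q$ is pinched with a pin $r$ and each is thin toward the other.

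**Claim 2.** *Each pin $q$ has $O(L)$ bad intervals, with a bound independent of its number of active intervals.*

Choose a partner $r$ for each bad interval. Its *signature* consists of the side of $q$ on which $r$ lies and the integer $\lfloor\log_{1+\varepsilon}|qr|\rfloor$. There are $O(L)$ signatures. It suffices to exclude two bad intervals $I,I'$ with equal signatures and distance $d>4\ell/\varepsilon$.

Let their partners be $r,r'$, and assume by symmetry that $q\prec r$ and $q\prec r'$. Put $s=|qr|$ and $a=|rr'|$, so that $a\lesssim\varepsilon s$. Let $f,f'$ be the flags of $q$ in the two pinches, with times $t\in I$ and $t'\in I'$.

By $(**)$, we may assume that the record of $(q,I')$ marks an interval of length at most $\varepsilon d$ containing $I$. The record of $(r',I')$ is the same. Therefore $r'$ has a flag $f''$ at a time $t''$ with $|t''-t|\le\varepsilon d$.

Put $H=h_r-h_{r'}$. The pinch and thinness bounds give
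$$H(f)\asymp s^2d^2,\qquad-H(f')\asymp s^2d^2,\qquad H(f'')\le0,\tag{8}$$
and they give $|h_{r'}-h_q|\lesssim s^2d^2$ at all three flags.

If $|r_t-r'_t|>C_0\varepsilon a$, then (6) gives $|H(f'')-H(f)|\lesssim\varepsilon|H(f')-H(f)|$. This contradicts (8).

Otherwise $r$ and $r'$ are comparable. Form $W$ for the triple $q,r,r'$ in its $y$-order. By (4) and $a\lesssim\varepsilon s$, for a fixed choice of sign we have
$$\pm W=(1+O(\varepsilon))H/a+O(sd^2)$$
at all three flags. Thus $\pm W(t)\asymp s^2d^2/a$ and $|W(t')|\lesssim s^2d^2/a$, whereas $\pm W(t'')\lesssim sd^2$.

Since $V''\lesssim s$, the mean value theorem gives $|V'|\lesssim s^2d/a$ throughout the range of the three times. As $|t''-t|\le\varepsilon d$, we obtain $\pm W(t'')\gtrsim s^2d^2/a\gtrsim sd^2/\varepsilon$. This contradiction proves Claim 2.

*Labels.* In each batch, join two pins if they are pinched and at least one is not thin toward the other. By Claim 1, this graph has an orientation with out-degree $O(L)$. Color it properly with $O(L)$ colors.

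If the active interval $I$ of a flag $f$ is not bad for its pin, give $f$ the window $D=\operatorname{in}(f,J)$. Its label consists of $|I|$, $|J|$, the record, and the color of its pin. The halves of each bad interval that contain a flag of its pin become active in the next round.

Claim 2 maintains the bound on active intervals. By (7), no interval is bad when $\ell=\delta$, so all flags are eventually labeled. Each pin uses $O(L^4)$ windows, which proves (a).

*Proof of (b).* There is nothing to prove if $q=q'$. Otherwise the flags lie in one batch, their pins have the same color, and their interval is not bad. The pins are therefore not pinched. With $s=|qq'|$, this means
$$M(f,f')>s^2|J|^2/\varepsilon^2.\tag{9}$$

Assume $q'\prec q$, let $c'$ be the tip of $f'$, and put $W=b_{qc'}-b_{q'q}$. Then $V''\asymp A$. At the times $t,t'$ of $f,f'$, (4) and (5) give
$$W(t)\gtrsim(h_q-h_{q'})(f)/s,\qquad-W(t')\gtrsim(h_{q'}-h_q)(f')/s.$$

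The pin $q$ has flags in $J$ on both sides of $D$, where $W\ge0$. Since $W(t')<0$, the derivative $V'$ vanishes in $\theta(J)$. Hence $|V'|\lesssim A|J|$ on $\theta(J)$, and so
$$M(f,f')\lesssim sA|J|\Delta.\tag{10}$$
By (9) and (10), $s\lesssim\varepsilon^2A\Delta/|J|$. This gives the first bound in (b), and substituting it into (10) gives the second. $\square$

A *class* is the set of flags of one system with a given label and window.

**Lemma 8.** *Every class in a system of scale $A$ has the following properties.*

*(a) Its sequence of tips in time order has no subsequence $c,c',c,c'$ with $c\ne c'$.*

*(b) Fix $c,c'\in P$ with $c\prec c'$ and $|cc'|\ge A$. The flags of the class with tip $c$ whose users also touch $c'$ have at most two distinct pins.*

**Proof.** Take three flags $f_1,f_2,f_3$ of the class, located at $(t_i,y_i)$ with $t_1<t_2<t_3$. Let $f_2$ have pin $q$ and tip $c$, and let $c\prec c'$. Put $e_i=b_{cc'}(t_i)-y_i$ and $\Delta_i=|t_i-t_2|$.

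For $W=b_{cc'}-b_{qc}$, we have $W(t_2)=e_2$ and $V''\gtrsim A$. Also $(h_c-h_q)(f_i)\le M(f_i,f_2)$. By (4) and Lemma 7(b),
$$W(t_i)\le e_i+O(\varepsilon^2A\Delta_i^2).$$
In one of the two directions from $t_2$, convexity makes $V$ increase by $\Omega(A\Delta_i^2)$. Therefore
$$A\Delta_i^2\lesssim\max\{e_i,0\}+\max\{-e_2,0\}\qquad\text{for some }i\in\{1,3\}.\tag{11}$$

For (a), two alternating tips are comparable by $(*)$. The alternation contains three flags with tips $c',c,c'$, where $c\prec c'$. Then $e_1,e_3<0<e_2$, contrary to (11).

For (b), suppose three such flags have distinct pins. Their users touch both $c$ and $c'$, and each flag is within $O(\varepsilon\delta/A)$ of the projection of its user. By (4), $|e_i|\lesssim\varepsilon\delta/A$ for all $i$. By (7) and Lemma 7(b), $\delta\lesssim\varepsilon^2A^2\Delta_i^2$ for $i=1,3$. This again contradicts (11). $\square$

### 5.4. Sparse Sets of Pairs

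Reflecting the $y$-axis exchanges pins and tips. We apply Lemmas 7 and 8 in both orientations. Each flag then belongs to two classes, one for each choice of its pin.

For a point $p$ touched by $u$, let $D(p,u)$ be the shortest window among the flags of $u$ with pin $p$. If there is no such flag, use $[-1,1)$. The *lifetime* of $p$ at $u$ is $\lambda(p)=|D(p,u)|$, where the user will be clear from the context. All windows of flags of $u$ contain $u_t$, so they are nested.

We use two counting facts.

- For fixed $p$, the interval $D(p,u)$ has at most $\varphi$ possible values.
- For fixed $p$ and a fixed dyadic interval $E$, at most $\varphi$ classes in systems containing $p$ have a window containing $E$.

A set of pairs is *$k$-sparse* if it has an orientation with out-degree at most $k$.

**Lemma 9.** *In each statement below, the points are required to be touched by some common user, at which the lifetimes are measured.*

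*(a) The aligned pairs whose lifetimes differ by a factor of at most $2^G$ form a $2^G\varphi$-sparse set.*

*(b) Consider the pairs $\{c,c'\}$ for which some $q$, aligned with both points, satisfies*
$$\lambda(c),\lambda(c')\le\lambda(q),\qquad|qc|\le|qc'|\le4|qc|\,\lambda(q)/\lambda(c').$$
*These pairs form a $\varphi$-sparse set.*

*(c) Fix an ordered aligned pair $(c,c')$. At most $\varphi$ points $q$ are aligned with $c$, have $c_y$ between $q_y$ and $c'_y$, and satisfy $\lambda(c)\le\lambda(q)$ and $|qc|\le|cc'|$.*

**Proof.** The *overlay* of two classes is the set of pairs $\{c,c'\}$ such that $c$ is a tip in the first class and $c'$ is a tip in the second at the same time.

Within a class, time determines the tip. A sequence on $k$ symbols without the alternation of Lemma 8(a) has at most $2k-1$ runs [16]. Restricting to the times at which both tips belong to a given set of $k$ points, we see that these points span at most $4k$ pairs of the overlay. Every overlay is thus $8$-sparse. For (a) and (b), it remains to count the overlays needed for the pairs at one point.

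(a) A pair belongs to the overlay of the two classes of its flag. Both windows contain the shorter of the two lifetime intervals, which we call $E$. For either endpoint $p$, the interval $E$ is a dyadic subinterval of $D(p,u)$ with relative length at least $2^{-G}$. There are $2^G\varphi$ choices for $E$, and then $\varphi$ choices for the classes.

(b) Let $\mathcal C,\mathcal C'$ be the classes of the flags for $\{q,c\}$ and $\{q,c'\}$, both with pin $q$. Let their scales be $A\le A'$. The pair $\{c,c'\}$ belongs to their overlay. Both windows contain $D(q,u)$, and hence contain $D(c,u)$ and $D(c',u)$.

Given $c$, there are $\varphi$ choices for $D(c,u)$, $\mathcal C$ and $A'$. The square containing $\bar q$ at scale $A'$ is then determined by the square at scale $A$. This leaves $\varphi$ choices for $\mathcal C'$.

Given $c'$, there are $\varphi$ choices for $D(c',u)$, $\mathcal C'$ and $A$. By Lemma 7(b), any two pins $q$ consistent with these choices have horizontal distance at most
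$$A'\lambda(c')/\lambda(q)\le4|qc|<8A.$$
There are thus $O(1)$ choices for the square containing $\bar q$ at scale $A$. This leaves $\varphi$ choices for $\mathcal C$.

(c) The class of the flag with pin $q$ and tip $c$ has a window containing $D(c,u)$. There are $\varphi$ such classes. By Lemma 8(b), each contributes at most two pins. $\square$

### 5.5. Construction of the Two Sets

In every frame, orient the pairs of Lemma 9(a) and 9(b). Taking unions over all frames, define the following sets.

- $N_1(p)$ consists of the points of $P$ within distance $3\delta$ of $p$, together with the out-neighbors of $p$ in (b).
- $N_2(p)$ consists of the points counted in (c) for $(p,p')$ or $(p',p)$, where $p'$ is an out-neighbor of $p$ in (a).

These sets have the required sizes. Only nonempty systems and classes need to be formed, and the colorings and orientations can be found by repeatedly removing a vertex of minimum degree. The construction therefore takes expected polynomial time. It remains to prove (2).

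Fix $u$ and $\mu$. Let $\eta>0$ be a sufficiently small constant, and take a smallest horizontal disk with projected mass at least $\eta$. Let $r$ be its radius. If $r\le\delta$, then the support points over this disk are within $3\delta$ of one another, since all are touched by $u$. The first alternative of (2) follows.

Suppose $r>\delta$. The concentric disk of radius $100r/\varepsilon$ is covered by $O(\varepsilon^{-2})$ disks of radius $r/2$, so its mass is at most $1/2$. Outside it, some sector of angle $\varepsilon/100$ has mass $\Omega(1)$. In a suitable frame, every pair with one point over the small disk and one over this sector is aligned and satisfies
$$|\Delta t|\le(\varepsilon/4)|\Delta y|.\tag{12}$$

Compare the median lifetimes of these two sets. We obtain subsets $S_+$ and $S_-$ of the support, one in each set and each of mass $\Omega(1)$, and a number $\lambda_0$ such that
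$$\lambda(c)\le\lambda_0\le\lambda(q)\qquad\text{for all }q\in S_+,\ c\in S_-.$$

If all pairs of a set $T\subseteq S_-$ satisfy Lemma 9(b), then averaging over the oriented pairs gives a point $p\in T$ with $\mu(N_1(p))\ge\mu(T)/2$. We use this in two cases.

**Case 1.** At least half the mass of $S_-$ has lifetime at most $2^{-G^2}\lambda_0$.

Fix $q\in S_+$. Since $L\le G^3$, the distances in $[\delta,1]$ can be divided into $G$ ranges of ratio at most $2^{G^2}$. Among the points with these short lifetimes, a set $T$ of mass $\Omega(1/G)$ has its distances from $q$ in one range. All pairs of $T$ satisfy Lemma 9(b). The first alternative of (2) follows.

**Case 2.** At least half the mass of $S_-$ has lifetime in $(2^{-G^2}\lambda_0,\lambda_0]$.

Divide this interval into $G$ ranges of ratio $2^G$. Some set $T\subseteq S_-$ of mass $\Omega(1/G)$ has its lifetimes in one range. Let $c$ and $c'$ be its points nearest to and farthest from $S_+$ in the $y$-direction.

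If some $q\in S_+$ has $|c'_y-q_y|\le3|c_y-q_y|$, then all distances from $q$ to $T$ are within a factor of $4$. Lemma 9(b) again gives the first alternative.

Otherwise $|c'_y-c_y|>2|c_y-q_y|$ for every $q\in S_+$. By (12), the pair $\{c,c'\}$ is aligned and $|cc'|\ge|qc|$ for all these $q$. The pair satisfies Lemma 9(a), so it is oriented away from some $p\in\{c,c'\}$. Every point of $S_+$ is counted in Lemma 9(c) for $(c,c')$. Hence $S_+\subseteq N_2(p)$, which gives the second alternative. This proves Lemma 1. $\square$

## 6. A Nearly Matching Lower Bound

Let $g=4r$ for a large integer $r$, and put $b=32g^g$. A *line* of the grid $\{1,\dots,b\}^g$ is obtained by fixing all coordinates but one. There are $N=gb^{g-1}$ lines.

We first find a family of lines with a large covering gap. The proof is an instance of the hypergraph container method [17,18], which Balogh and Solymosi [19] applied to $\varepsilon$-nets for lines; see also Hoshen and Samotij [20] for that problem. We prove directly the case that we need.

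**Lemma 10.** *There is a nonempty family $\mathcal R$ of lines with the following property. Any subfamily covering all points that lie on at least $r$ lines of $\mathcal R$ has at least $|\mathcal R|/100$ members.*

**Proof.** Include each line in $\mathcal R$ independently with probability $1/g$. Fix a set $Z$ of at most $N/(50g)$ lines, and let $V$ be the set of points on no line of $Z$. Then $|V|\ge0.98b^g$. Call a family *light* if each point of $V$ lies on fewer than $r$ of its lines. We claim that
$$\Pr[\mathcal R\text{ is light}]\le e^{-N/(3g)}.\tag{13}$$

Put $d_j=g^{4(r-j)}$, and run the following procedure on a light family, with fixed rules for all choices. Initially every point of $V$ has level $0$ and every line is unexamined. A point of level $j$ is *live* if it lies on at least $r-j$ unexamined lines.

At each step, take the largest $j<r$ for which some unexamined line contains at least $d_j$ live points of level $j$, and examine that line. If it belongs to the family, *accept* it and raise $d_j$ of those points to level $j+1$. These points remain live. Stop when no line qualifies. Since the family is light, no point reaches level $r$.

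For $j\ge1$, an unexamined line never has more than $d_j$ live points of level $j$. Indeed, this number can increase only in a step at level $j-1$. It is less than $d_j$ before such a step, and it increases by at most one because two lines share at most one point.

A point that reaches level $j$ remains live at that level until a line through it is examined or the procedure ends. Charge it to that line, or to a line through it that remains unexamined. This shows that at most $Nd_j$ points reach level $j\ge1$. The number of accepted lines is therefore at most
$$\sum_jNd_{j+1}/d_j\le N/g^3.$$

At most $N/2$ lines remain unexamined. Otherwise at least a third of all points, and hence at least $b^g/4$ points of $V$, would lie on at least $r$ unexamined lines. These points would be live and would give at least $rb^g/4=2d_0N$ incidences. But at the end each unexamined line has fewer than $\sum_jd_j<2d_0$ live points.

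The set of accepted lines determines the whole run. There are at most $(eg^3)^{N/g^3}=e^{o(N/g)}$ such sets, and each run specifies at least $N/2-N/g^3$ lines that are absent from the family. A union bound proves (13).

If $Z$ is a covering subfamily, then $Z\subseteq\mathcal R$ and $\mathcal R$ is light. These events are independent, because lightness involves only lines outside $Z$. Summing over $Z$, a covering subfamily of size at most $N/(50g)$ exists with probability at most
$$e^{-N/(3g)}\sum_{i\le N/(50g)}\frac{(N/g)^i}{i!}\le e^{-N/(3g)}(50e)^{N/(50g)}=o(1).$$
Also $0<|\mathcal R|\le2N/g$ with probability $1-o(1)$. $\square$

Next we realize the grid in space. All incidences occur at exactly the same distance, so a sensor gains nothing by shrinking its ball.

**Lemma 11.** *We can represent grid points by users and lines by sensors in $\mathbb R^3$ so that incident pairs have distance $1$ and all other user–sensor pairs have distance at least $1+\gamma$, where $\gamma=e^{-O(g^3\log g)}$.*

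**Proof.** For $1\le k\le g$, put
$$w_k=(100b)^{-k},\qquad\sigma=w_g^3,\qquad A_k=\sigma^{g+1-k}.$$
Define $\eta_k\in[A_k^2/2,A_k^2]$ by $2\eta_k-\eta_k^2=A_k^2$. The squared distance between $(\cos t,\sin t,y)$ and $(\eta_k\cos t_0,\eta_k\sin t_0,y_0)$ is $1+F_k(t-t_0,y-y_0)$, where
$$F_k(X,Y)=4\eta_k\sin^2(X/2)+Y^2-A_k^2.$$

For $1\le i\le b$, take the following point on the curve $F_k=0$:
$$v_k(i)=(iw_k,Y_k(i)),\qquad Y_k(i)=\sqrt{A_k^2-4\eta_k\sin^2(iw_k/2)}.$$
We have $0<Y_k(i)\le A_k$. Subtracting squares gives $|Y_k(i)-Y_k(i')|\ge A_kw_k^2/2$ for $i\ne i'$.

Represent the grid point $(i'_1,\dots,i'_g)$ by the user $(\cos t,\sin t,y)$, where $(t,y)=\sum_jv_j(i'_j)$. Represent the line in direction $k$ with fixed coordinates $(i_j)_{j\ne k}$ by the sensor $(\eta_k\cos t_0,\eta_k\sin t_0,y_0)$, where $(t_0,y_0)=\sum_{j\ne k}v_j(i_j)$. For this user and sensor,
$$(X,Y)=v_k(i'_k)+\sum_{j\ne k}\big(v_j(i'_j)-v_j(i_j)\big).$$
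If the point lies on the line, then $F_k(X,Y)=0$.

Suppose $i'_j\ne i_j$ for some $j>k$, and take the largest such $j$. Then
$$|Y|\ge A_jw_j^2/2-\sum_{l<j}A_l\ge2A_k,$$
so $F_k(X,Y)\ge3A_k^2$.

In the remaining nonincident case, all disagreements have index less than $k$. The one with the smallest index dominates $X$, which gives $0.98w_{k-1}\le|X|\le0.02$. We also have $i'_kw_k\le w_{k-1}/100$ and $|Y-Y_k(i'_k)|\le2A_{k-1}$. Subtracting $F_k(v_k(i'_k))=0$ gives
$$F_k(X,Y)\ge\eta_kw_{k-1}^2/2-4A_kA_{k-1}\ge\sigma A_k^2.$$

In both nonincident cases, $F_k(X,Y)\ge\sigma^{2g+1}=e^{-O(g^3\log g)}$. $\square$

The last step turns this instance into an oracle lower bound. It uses a pair of truncated submodular functions of the kind introduced by Svitkina and Fleischer [21].

**Theorem 2.** *Fix $\alpha\ge\alpha_0$, and consider the SPMPC problem in $\mathbb R^3$.*

*(a) The integrality gap of (1) is $\Omega((\log\alpha/\log\log\alpha)^{1/3})$, even for $\pi(T)=|T|$.*

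*(b) Every randomized algorithm for normalized monotone submodular penalties that makes $2^{o(n)}$ value queries has worst-case expected ratio*
$$\Omega\big((\log\alpha)^{1/3}/(\log\log\alpha)^{4/3}\big).$$

**Proof.** By Lemma 11, we can choose $g=\Theta((\log\alpha/\log\log\alpha)^{1/3})$ so that $(1+\gamma)^\alpha\ge N$. Keep the sensors of the family $\mathcal R$ from Lemma 10, and the users lying on at least $r$ of its lines.

(a) Giving each unit ball the value $1/r$ yields a fractional solution of cost at most $|\mathcal R|/r$.

An integral solution using a radius of at least $1+\gamma$ costs at least $N$. In any other solution, each useful sensor costs at least $1$ and covers only users on its line. Adding one line for each penalized user produces a covering subfamily. By Lemma 10, the cost is at least $|\mathcal R|/100$. The gap is therefore at least $r/100$.

(b) Take $\nu$ translates of this instance, with $m=\nu|\mathcal R|$ sensors in total. Place them so far apart that a sensor needs power at least $m$ to reach another translate. By (a), every solution costs at least $m/100$ under the penalty
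$$\pi_0(T)=\min\{|T|,m\}.$$

Give each sensor radius $1$ independently with probability $(\ln r)/r$, and let $R$ be the set of uncovered users. Each user belongs to $R$ with probability at most $1/r$. Define
$$\pi_R(T)=\min\Big\{m,\ |T\setminus R|+\min\{|T\cap R|,\,2m/r\}\Big\}.$$
This function is normalized, monotone and submodular, since addition and truncation preserve these properties together. With probability $1-e^{-\Omega(\nu)}$, the random solution costs at most $4m(\ln r)/r$ under $\pi_R$. Here and below, the constant in $\Omega(\nu)$ depends on the fixed $\alpha$.

Fix a set $T$ and a subset $T'\subseteq T$ of size $\min\{|T|,m\}$. If $\pi_R(T)\ne\pi_0(T)$, then $|T'\cap R|>2m/r$. The variable $|T'\cap R|$ has mean at most $m/r$ and is a sum of $\nu$ independent bounded variables, one for each translate. By Hoeffding's inequality,
$$\Pr[\pi_R(T)\ne\pi_0(T)]\le e^{-\Omega(\nu)}.$$

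Fix the random choices of the algorithm and run it on $\pi_0$, counting its final uncovered set as one more query. Since $n=\Theta(\nu)$, with probability $1-o(1)$ all these queries have the same values under $\pi_R$. The algorithm then returns the same solution for $\pi_R$, and this solution still costs at least $m/100$. Averaging over $R$ gives a fixed instance on which its expected ratio is at least $(1-o(1))\,r/(400\ln r)$. $\square$

## 7. Conclusions

For the SPMPC problem in $\mathbb R^3$ with a normalized monotone penalty oracle, both the best randomized polynomial time ratio and the integrality gap of (1) are $(\log\alpha)^{1/3+o(1)}$. Theorem 2 also excludes a PTAS in this model for every sufficiently large fixed $\alpha$, although the problem without penalties has one [2]. Our bounds on the ratio differ by a factor of $O((\log\log\alpha)^{10/3})$. We have not closed this gap, and we have not determined the order in dimensions above three.
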